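# Time–Space Lower Bounds for the Median Sequence in Dispersion-Corrected Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound search for dispersion-corrected subgroups relies on the median sequence, which lists for each of $m$ sorted target values the best interval with that median. Boley et al. (2017) generate it in constant time per element for the dispersion-corrected coverage, and ask whether the median-based $t$-score also has an incremental formula. Measuring dispersion by the mean absolute deviation, we prove unconditionally that no such formula with a small state exists. Consider randomized algorithms that can read all prefix sums, have $S\ge\log_2 m$ bits of working memory, and report the sequence in order. For the $t$-score, with a minimum coverage or a positive constant in its denominator, they need $\Omega(m^{3/2}/S)$ reads. For coverage minus relative dispersion they need $\Omega(m^2/S)$ reads, which is optimal up to a logarithmic factor. Both bounds hold up to the value of $S$ at which they become linear. More generally, smooth strictly monotone trade-offs with a minimum coverage obey a dichotomy: in logarithmic memory, either $O(m\log m)$ reads suffice or $\Omega(m^{4/3}/\log m)$ are necessary. We claim no superlinear bound for algorithms with linear working memory.

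## 1 Introduction

Subgroup discovery searches a population $P$ for describable subpopulations in which a target variable behaves unusually. Exact methods prune this search with the *tight optimistic estimator*
$$\hat f(Q)=\max\{f(R): R\subseteq Q\}$$
of the objective function $f$ (Grosskreutz et al., 2008; Lemmerich et al., 2016). The estimator is evaluated at every search node, so its cost decides which objectives are usable.

Boley et al. (2017) brought objectives that penalize dispersion into this framework. They showed that if $f$ rewards size, penalizes dispersion around the median, and depends arbitrarily on the median, then $\hat f(Q)$ is attained on the *median sequence*. Its $z$-th member is the best interval of sorted target values with median index $z$. Trying all intervals takes $O(m^2)$ time for $m=|Q|$.

They obtained linear time when size and dispersion enter through the *dispersion-corrected coverage*
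$$\mathtt{dcc}(Q)=\frac{|Q|}{|P|}\Bigl(1-\frac{\mathtt{amd}(Q)}{\mathtt{amd}(P)}\Bigr)_+ ,$$
where $\mathtt{amd}$ is the mean absolute deviation from the median. The reason is their Theorem 3, which we call the *window theorem*: the optimal sizes for neighbouring median indices differ by at most three. Given cumulative sums of the data, one remembered integer therefore suffices to get from each member of the sequence to the next.

Their conclusion asks for a replacement of the window theorem that yields the values on the median sequence for other objectives, notably a median-based $t$-score such as
$$\mathtt{tsc}(Q)=\sqrt{|Q|}\;\frac{\mathtt{med}(Q)-\mathtt{med}(P)}{\mathtt{amd}(Q)} .$$
Later dispersion-aware methods (Lijffijt et al., 2017; Proença et al., 2020) use heuristic search, and we know of no lower bound for this problem.

An example in which the optimal size jumps would not answer the question, since a formula might predict the jumps. Nor would a reduction from 3SUM or $(\min,+)$-convolution give a quadratic bound, as these problems now have subquadratic algorithms (Alman and Vassilevska Williams, 2026; see Cygan et al., 2019, for the connection). We therefore prove bounds against *every* algorithm that carries only $S$ bits of state, regardless of how it updates them. For output in order, the number of reads behaves as follows (Sec. 4 gives the exact hypotheses).

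| Trade-off of size and dispersion | Reads |
|---|---|
| $\mathtt{dcc}$ (Boley et al.) | $O(m)$ |
| $\mathtt{dcc}$ with only its coverage factor raised to a power in $(0,1)$ | $\Omega(m^{3/2}/S)$ |
| $\mathtt{tsc}$ with minimum coverage or regularized denominator | $\Omega(m^{3/2}/S)$ |
| coverage minus $\mathtt{amd}(Q)/\mathtt{amd}(P)$ | $\Omega(m^2/S)$ and $O(m^2\log m/S)$ |

The last objective is the one with which Boley et al. illustrate the median sequence in their Fig. 2. For it, trying all intervals is essentially optimal in small memory.

These bounds are instances of one theorem, whose hypothesis is a curvature condition on the trade-off (Sec. 3). For a smaller range of $S$ they hold for every output order. Weaker superlinear bounds hold for the single number $\hat f(Q)$ when the dependence on the median is a black box.

Our counting arguments follow the method of Borodin and Cook (1982), which was applied to ordinary convolution by Abrahamson (1991) and to sliding-window statistics by Beame et al. (2013). We take the use of disjoint OR problems for ordered outputs from Klauck et al. (2007), and the use of sparse random inputs and zero outputs from Abrahamson (1990). The new ingredient is a construction of *sorted* data on which a prescribed objective computes many Boolean convolutions (Thm. 2).

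## 2 Optimistic Estimators and Bounded Memory

We first fix the class of objectives and then the model of computation. Appendix C summarizes the notation.

### 2.1 Trade-offs, level curves, and the median sequence

Let $N=|P|$, and identify $Q\subseteq P$ with its target values $y_1\le\dots\le y_m$. The median of $k$ values is the $\lceil k/2\rceil$-th smallest. We write $\mathtt{smd}(R)=|R|\,\mathtt{amd}(R)$ for the sum of absolute deviations from it.

The **interval** $(a,b]$ consists of $y_{a+1},\dots,y_b$ and has **median index** $\lceil (a+b)/2\rceil$. In terms of the **prefix sums** $Y_i=y_1+\dots+y_i$,
$$\mathtt{smd}((a,b])=Y_a+Y_b-Y_{\lfloor (a+b)/2\rfloor}-Y_{\lceil (a+b)/2\rceil}. \tag{1}$$

**Definition 1.** A **trade-off** is a function $\eta:(0,1]\times[0,\infty)\to[-\infty,\infty]$ such that $\eta(x,d)$ is non-decreasing in $x$ and non-increasing in $d$. It scores a non-empty set $R$ by $h(R)=\eta(|R|/N,\mathtt{amd}(R))$.

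The objectives based on $\eta$ are the functions $f(R)=g(h(R),\mathtt{med}(R))$ with $g$ non-decreasing in its first argument. For instance, $\eta(x,d)=x(1-d)_+$ gives $\mathtt{dcc}$ when the target is measured in units of $\mathtt{amd}(P)$.

Let $Q_z^k$ be the interval with size $k$ and median index $z$. Among all subsets with this size and median index it minimizes $\mathtt{smd}$, and hence maximizes $h$. The **median sequence** $Q_1,\dots,Q_m$ is obtained by choosing for each $z$ a size that maximizes $h(Q_z^k)$. Thus $\hat f(Q)=\max_z f(Q_z)$.

Suppose that $\eta$ is $C^4$ with $\eta_x>0>\eta_d$ near some point. There the equation $\eta(x,s/x)=t$ defines a $C^4$ function $s=\Phi(x,t)$, and we call $\Phi(\cdot,t)$ a **level curve**. Wherever $\Phi$ is defined, monotonicity gives
$$h(R)>t\iff \mathtt{smd}(R)/N<\Phi(|R|/N,t). \tag{2}$$
The level curves of $\mathtt{dcc}$ are the straight lines $x-t$.

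### 2.2 Probes and branching programs

A **probe** reads one prefix sum. A constant number of probes yields any target value, any entry of the left and right error tables of Boley et al., or the score of any interval. Their preprocessing is thus free in our model, in both time and memory.

A **program with $S$ bits** is an acyclic graph with at most $2^S$ nodes. Each non-terminal node either makes a probe and branches on the answer, or writes to a write-only output. The graph may depend arbitrarily on $\eta$, $m$ and $N$.

A randomized program is a distribution over such graphs whose entire output is correct with probability at least $2/3$ on every input. We write $T$ for the worst-case number of probes, and always assume $S\ge\log_2m$. A random-access algorithm with $S$ bits of working memory and running time $T\le m^2$ yields a program with $O(S)$ bits and at most $T$ probes.

A program **computes the median sequence** if it outputs each pair $(z,h(Q_z))$ once. It does so **in order** if $z$ increases throughout or decreases throughout. Reporting the optimal sizes instead of the scores saves at most $4m$ probes, by Eq. (1). The window theorem computes the median sequence of $\mathtt{dcc}$ in order with $O(m)$ probes and $O(1)$ words of memory.

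## 3 Limits of Incremental Computation

We first show that concave level curves permit binary search. We then show that any convex piece of a level curve can hide a convolution problem, and finally derive the lower bounds from this.

### 3.1 The easy case: concave level curves

Call $\eta$ **regular** if there are a minimum coverage $\theta_0\in(0,1)$, a cut-off $d_1\in(0,\infty]$ and a floor $t_{\min}\ge-\infty$ such that

- $\eta$ is $C^4$ with $\eta_x>0>\eta_d$ on $[\theta_0,1]\times(0,d_1)$;
- $\eta(x,d)\to t_{\min}$ as $d\to d_1$, for every $x$;
- $\eta(x,d)=t_{\min}$ whenever $x<\theta_0$ or $d\ge d_1$.

Every trade-off in the introduction is regular once a minimum coverage is imposed. For $t>t_{\min}$, the level curve is defined on the interval $I_t$ of those $x\ge\theta_0$ with $\sup_{d>0}\eta(x,d)>t$. If $I_t$ is non-empty, its right endpoint is $1$.

**Proposition 1.** *If $\eta$ is regular and all its level curves are concave, then the median sequence can be computed in order with $O(m\log m)$ probes and score comparisons, using $O(1)$ words of memory.*

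*Proof.* Fix $z$ and the parity of $k$. Going from $k$ to $k+2$ increases $\mathtt{smd}(Q_z^k)$ by the range of the new interval, so $\mathtt{smd}(Q_z^k)$ is convex in $k$. It vanishes at $k=0$ or $k=1$, so $\mathtt{amd}(Q_z^k)$ is non-decreasing.

Binary search therefore splits the sizes $k\ge\theta_0N$ into three ranges, with $\mathtt{amd}=0$, with $0<\mathtt{amd}<d_1$, and with $\mathtt{amd}\ge d_1$. In the first range the largest size is best. In the third, as for $k<\theta_0N$, all scores equal $t_{\min}$.

Let $k$ lie in the middle range and put $t=h(Q_z^k)$. The function
$$k'\mapsto\mathtt{smd}(Q_z^{k'})/N-\Phi(k'/N,t)$$
is convex for $k'/N\in I_t$ and vanishes at $k$. By Eq. (2), a size in the middle range beats $k$ exactly when this function is defined and negative there. So if $k+2$ beats $k$, then no smaller size in the range does, and otherwise no larger size does. A further binary search finds the optimum. ∎

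### 3.2 Convex level curves hide a convolution

The hard case needs smoothness near one point only.

**Definition 2.** Let $(x_0,d_0)\in(0,1)\times(0,\infty)$ and $t_0=\eta(x_0,d_0)$. We call $(x_0,d_0)$ a **convex point** if

1. $\eta$ is $C^4$ with $\eta_x>0>\eta_d$ near $(x_0,d_0)$;
2. $\Phi_{xx}(x_0,t_0)>0$;
3. $\eta(\theta,0)<t_0$ for some $\theta>0$.

Every convex point has **exponent** $\omega=1/3$. It also has exponent $\omega=1/2$ if, at $(x_0,t_0)$,
$$\Phi_{xt}\ne0\quad\text{and}\quad \Phi_{xx}-\Phi_{xxx}\Phi_t/\Phi_{xt}>0. \tag{3}$$
It also has exponent $\omega=1$ if $\Phi(\cdot,t_0)$ is a quadratic polynomial near $x_0$.

The third condition says that tiny groups do not win merely because they have no dispersion. It is automatic under a minimum coverage.

**Theorem 2.** *Let $\eta$ have a convex point of exponent $\omega$. For infinitely many $N$ there are*

- *a size $m=\Theta(N)$ with $m\le N$, an odd length $L=\Theta(N^\omega)$, and $\Theta(N/L)$ block labels $p$;*
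- *a set $\mathcal U$ of $\lfloor L/8\rfloor$ consecutive odd integers of absolute value at most $L/2$;*
- *distinct **test indices** $z=z(p,u)$ for $u\in\mathcal U$, consecutive for consecutive $u$, with thresholds $t_z$;*
- *distinct index intervals $I(p,i,j)$ for $|i|,|j|<L/2$,*

*with the following property. For each choice of bits $\alpha_{p,i},\beta_{p,j}$ there is a sorted multiset $Q$ of $m$ rationals, with prefix sums of $O(\log m)$ bits, such that:*

1. *Each prefix sum depends on at most one of the bits. The value $y_z$ at a test index depends on none of them and occurs once in $Q$.*
2. *An interval with median index $z=z(p,u)$ has score above $t_z$ if and only if it is $I(p,i,j)$ for some $i,j$ with $i+j=u$ and $\alpha_{p,i}=\beta_{p,j}=1$. Every $I(p,i,j)$ with $i+j=u$ has median index $z$.*

To see the idea, note that Eq. (1) has the shape "convex function of $a$, plus convex function of $b$, minus convex function of $a+b$". A convex quadratic in the size has the same shape, because $(b-a)^2=2a^2+2b^2-(a+b)^2$. We can therefore choose data on which a whole square of intervals almost ties, and let the bits break the ties.

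The cubic Taylor term of $\Phi$ limits this square to side length about $N^{1/3}$. Under condition (3) that term can be cancelled by letting the threshold vary with the median index, which allows side length about $N^{1/2}$. Jumps in the data then separate $\Theta(N/L)$ such squares from each other. The proof is in Appendix A.

### 3.3 Reaching the lower bounds

To treat the number $\hat f(Q)$ itself, we also consider **black-box programs**. These know $\eta$ but must work for every $g$. In addition to probes, they can ask for $f(R)$ for any subset $R\subseteq Q$ specified by its indices, and $T$ counts both kinds of step. The linear-time algorithm of Boley et al. accesses $g$ in this way.

**Theorem 3.** *Let $\eta$ have a convex point of exponent $\omega$. There is a constant $\gamma>0$ such that the following holds for infinitely many $m$, with $N=\Theta(m)$, and for all randomized programs with $S\ge\log_2m$ bits.*

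*(a) If $S\le\gamma m^{\omega}$, then computing the median sequence in order requires $T\ge\gamma m^{1+\omega}/S$.*

*(b) If $S\le\gamma m^{\omega/2}$, then the same bound holds for any output order, even one that depends on the input.*

*(c) If $S\le\gamma m^{\omega/2}$, then a black-box program for $\hat f(Q)$ requires $T\ge\gamma m^{1+\omega/2}/S$.*

We use the instances of Thm. 2. The **pairs** of a test index $z(p,u)$ are the pairs $(\alpha_{p,i},\beta_{p,j})$ with $i+j=u$. There are between $L/2$ and $L$ of them, and they are disjoint. Call the index **empty** if none of its pairs equals $(1,1)$. This is equivalent to $h(Q_z)\le t_z$, so the output for $z$ declares whether $z$ is empty. A probe reveals at most one bit.

We prove (a) here, and (b) and (c) in Appendix B.

*Proof of (a).* Let $J$ be the least odd integer with $J\ge1024(S+4)$. For small $\gamma$ we have $J\le L/32$. Within each block, form as many disjoint groups of $J$ consecutive test indices as possible. This gives $G\ge2$ groups with $GJ=\Theta(m)$.

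Set $\beta_{p,j}=1$ exactly when $J$ divides $j$, and let the $\alpha$-bits be $1$ independently with probability $\pi=J/L$. Then $z(p,u)$ is empty exactly when a certain set of bits $\alpha_{p,i}$ with $i\equiv u\pmod J$ is all zero. This set has between $L/(4J)$ and $2L/J$ members. Since $J$ is odd, the sets belonging to one group are disjoint.

Each test index is empty with probability at least $(1-\pi)^{2/\pi}\ge1/16$. So with probability at least $1/32$, at least $GJ/32$ of the grouped indices are empty. Fix a deterministic program for which, with probability at least $1/48$, this happens and the output is correct.

Put $q=\lfloor L/1024\rfloor$ and suppose that $T\le q(G-1)$. Cut the computation after every $q$ probes and before the first output of every group. This gives at most $2G$ pieces, each with outputs in at most one group. In the event above, some piece correctly declares at least $J/64$ indices of one group empty.

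Now fix any node and run the program from it for $q$ probes. Condition on the answers, which determine the outputs of this run, and suppose it declares at least $J/64$ indices of one group empty. At most $8Jq/L\le J/128$ of these have had more than $L/(8J)$ of their bits read. The others together have at least
$$\frac J{128}\cdot\frac L{8J}=\frac L{1024}$$
unread bits, all of which must be zero. This has probability at most $e^{-\pi L/1024}\le e^{-S-4}$.

A union bound over the $2^S$ nodes gives a probability of at most $e^{-4}<1/48$, a contradiction. Hence $T>q(G-1)=\Omega(mL/S)$. ∎

The proof never refers to the start node. It therefore also covers algorithms that begin with an arbitrary $S$-bit summary of the data, computed at no cost.

For $\omega=1$, part (a) is tight up to a factor $\log m$ over its whole range.

**Proposition 4.** *For every trade-off and every $1\le J\le m$, the median sequence can be computed in order with $O(m^2/J)$ probes and $O(J)$ words of memory.*

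*Proof.* Treat $J$ consecutive median indices together, and let $k$ increase from $1$ to $m$. For a given $k$, Eq. (1) involves three runs of $O(J)$ consecutive prefix sums, which we keep in memory. Each run moves by at most one position when $k$ increases. We also store the size and $\mathtt{smd}$ of the best interval found for each index. A batch thus costs $O(m)$ probes. ∎

A regular trade-off with a non-concave level curve has a convex point. So Prop. 1 and Thm. 3(b) together cover all regular trade-offs.

**Corollary 5.** *Let $\eta$ be regular, and consider inputs with $O(\log m)$-bit prefix sums and programs with $O(\log m)$ bits. If all level curves are concave, then $O(m\log m)$ probes suffice for the median sequence. Otherwise $\Omega(m^{4/3}/\log m)$ probes are necessary for infinitely many $m$, in any output order.*

## 4 Consequences for Concrete Objectives

We now check Def. 2 for the objectives in the introduction, always at the point $(x_0,d_0)=(1/10,1/20)$.

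### 4.1 Exponents

**Coverage minus relative dispersion.** For $\eta=x-d$ we have $\Phi=x^2-tx$ and $\eta(1/40,0)<t_0=1/20$. The point is convex with exponent $1$.

**The $t$-score.** Singletons have zero dispersion, so the raw score has no finite optimistic estimator. We cover two remedies. Let $\eta=\sqrt x/(d+d_*)$, where either $0<d_*\le1$, or $d_*=0$ and $\eta$ is set to zero below a fixed minimum coverage $\theta_0\in(0,1/10)$. Both satisfy the third condition of Def. 2. Moreover, $\Phi=x^{3/2}/t-d_*x$, so
$$\Phi_{xx}=\frac{3}{4t\sqrt x},\qquad \frac{\Phi_t}{\Phi_{xt}}=\frac{2x}3,\qquad \Phi_{xx}-\frac{\Phi_{xxx}\Phi_t}{\Phi_{xt}}=\frac1{t\sqrt x}.$$
The point is convex with exponent $1/2$.

**Reweighted coverage.** For $\eta=x^\rho(1-d)_+$ we have $\Phi=x-tx^{1-\rho}$ and $\Phi_{xx}=t\rho(1-\rho)x^{-1-\rho}$. For $0<\rho<1$, the expression in (3) equals $2\Phi_{xx}/(1-\rho)>0$, and $\eta(\theta,0)\to0$ as $\theta\to0$. The point is convex with exponent $1/2$.

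For $\rho\ge1$ all level curves are concave. The dispersion-corrected coverage, which is the case $\rho=1$, thus lies exactly on the boundary of the easy case.

### 4.2 Realizing the instances inside a population

These objectives also refer to $\mathtt{amd}(P)$ or $\mathtt{med}(P)$, so we have to supply a population. In all three cases $\Phi_x(x_0,t_0)\le1$. The construction in Appendix A then gives $m\le N/8$ values in $[-2,2]$, whose sum does not depend on the bits.

Add $N-m-1$ copies of $-3$. Since $\sum_{y\in Q}(y+3)\le5N/8$, we can add one more value above $-3$ so that $\sum_{y\in P}(y+3)=N$. Then $\mathtt{med}(P)=-3$ and $\mathtt{amd}(P)=1$. The median shift at each test index is a fixed positive number, so the $t$-score of $Q_z$ determines $h(Q_z)$. This proves the following.

**Corollary 6.** *The bounds of Thm. 3 hold with $\omega=1$ for $|Q|/|P|-\mathtt{amd}(Q)/\mathtt{amd}(P)$. They hold with $\omega=1/2$ for the two $t$-score trade-offs above and for reweighted coverage with $0<\rho<1$. Parts (a) and (b) also apply to the values of these two $t$-scores on the median sequence.*

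In particular, producing these sequences in order in linear time requires a state of $\Omega(m)$ and $\Omega(\sqrt m)$ bits, respectively.

## 5 Conclusion

We have determined, among regular trade-offs of size against mean absolute deviation, which median sequences can be generated in near-linear time from a small state. They are exactly those with concave level curves. For the others, sorted data can encode Boolean convolutions (Thm. 2), which forces a polynomial loss in time or memory (Thm. 3).

*For the design of objectives*, the criterion is a single second derivative, and it separates formulas that look alike. Taking the square root of $\mathtt{dcc}$ changes only $g$ and preserves the window theorem. Taking the square root of its coverage factor alone rules out every comparable theorem.

*The results have three limitations.* They give no superlinear bound when linear working memory is available. For the single number $\hat f(Q)$ they require a black-box dependence on the median, so an algorithm tailored to one fixed $g$ might avoid the median sequence. Finally, they concern $\mathtt{amd}$ only, and do not cover squared deviations or the mmad score, which Boley et al. also mention.

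*The main open problem* is whether the exponents $4/3$ and $3/2$ are optimal. For the $t$-score in logarithmic memory, a gap remains between $m^{3/2}/\log m$ and $m^2$.

## A Proof of Theorem 2

**Constants.** The conditions of Def. 2 persist when the point moves slightly along its level curve, so we may assume that $x_0$ is rational. Let $N$ be large with $r=x_0N/2$ an integer.

When written without arguments, $\Phi$ and its derivatives are evaluated at $(x_0,t_0)$. Implicit differentiation gives
$$\Phi=x_0d_0,\qquad \Phi_x=d_0-x_0\eta_x/\eta_d>d_0,\qquad \Phi_t=x_0/\eta_d<0 .$$
If $\omega=1/2$, put $\tau=\Phi_{xxx}/(2\Phi_{xt})$ and $\lambda=2\Phi_{xxx}/3$. Otherwise put $\tau=\lambda=0$. Define
$$\kappa=\Phi_{xx},\qquad \kappa'=\kappa-2\tau\Phi_t,\qquad K=\max\{\kappa,\kappa'\}+1,\qquad \xi=\min\{\kappa,\kappa'\}/4 .$$
These four numbers are positive, by condition (3) when $\omega=1/2$.

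We choose small constants $\varepsilon_1\gg\varepsilon_2\gg c>0$ in this order, and then take $N$ large. Constants hidden in $O(\cdot)$ below do not depend on these three.

Let $L$ be the largest odd integer at most $cN^\omega$, and let $w$ be the largest multiple of $L$ at most $\varepsilon_2N$. **Block** $p$ consists of the integers $i$ with $|i-pL|<L/2$, and for these we write $e(i)=i-pL$.

The blocks of the theorem are those with $|p|L\le w/4$. For $i$ in such a block put $\alpha_i=\alpha_{p,e(i)}$ and $\beta_i=\beta_{p,e(i)}$. For all other $i$ put $\alpha_i=\beta_i=0$.

**The data.** Let
$$U(i)=Ki^2-(K-\kappa)e(i)^2,\qquad V(i)=Ki^2-(K-\kappa')e(i)^2 .$$
Define a sequence $\sigma$ on three **windows** by setting, for $|i|\le w$,
$$
\begin{aligned}
\sigma(-r+i)&=\tfrac12N^2\Phi-N\Phi_x\,i+U(i)-\lambda e(i)^3/N-\xi\alpha_i,\\
\sigma(i)&=V(i),\\
\sigma(r+i)&=\tfrac12N^2\Phi+N\Phi_x\,i+U(i)+\lambda e(i)^3/N-\xi\beta_i .
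\end{aligned}
$$
Between the windows, interpolate linearly.

We index the $m=2r+2w$ target values by $-r-w<l\le r+w$ and set $y_l=(\sigma(l)-\sigma(l-1))/N$. The endpoints of the windows carry no bits. Hence the prefix sums equal $\sigma/N$ up to a fixed constant, and each depends on at most one bit.

**Lemma 7.** *The values $y_l$ are non-decreasing, and strictly increasing within each window.*

*Proof.* The second difference of $e(i)^2$ is $2$ inside a block, and $2-L$ at the first and last position of a block. The second difference of $U$ is therefore $2\kappa$ and $2\kappa+(K-\kappa)L$ at these positions, respectively. The same holds for $V$ with $\kappa'$.

The bits change a second difference by at most $2\xi\le\kappa/2$. The cubic term is present only if $\omega=1/2$. It then contributes $O(L/N)$ inside a block and $O(L^3/N)=O(c^2L)$ at its ends. So all second differences in the interior of a window are at least $\min\{\kappa,\kappa'\}$.

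From left to right, the values $y_l$ on the five pieces are
$$-\Phi_x,\quad -d_0,\quad 0,\quad d_0,\quad \Phi_x,$$
each up to $O(\varepsilon_2)$. For the two interpolated pieces this uses $\frac12N^2\Phi=Nd_0r$. Since $0<d_0<\Phi_x$, the values also increase at the four junctions. ∎

**Test indices and thresholds.** The test indices of block $p$ are $z=pL+\zeta$. Here $\zeta$ ranges over $1,\dots,\lfloor L/8\rfloor$ if $\tau\le0$, and over $-\lfloor L/8\rfloor,\dots,-1$ if $\tau>0$. The corresponding member of $\mathcal U$ is $u_z=2\zeta-1$. The threshold is
$$t_z=t_0+\frac{\tau u_z^2+\nu}{N^2},\qquad\text{where }\ \nu\Phi_t=-\frac{\kappa'+3\xi}2 .$$
In all cases $t_z=t_0+O(1/N)$. Finally, let
$$I(p,i',j')=(-r+pL+i',\ r+pL+j'].$$
This interval has median index $z$ when $i'+j'=u_z$. The test indices lie inside the middle window, so Lemma 7 completes the proof of property 1.

To prove property 2, fix an interval $(-r+i,\ r+j]$ whose median index is the test index $z=pL+\zeta$. Write
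$$i'=i-pL,\quad j'=j-pL,\quad u=i'+j',\quad v=j-i,\quad \ell=\max\{|i'|,|j'|\}.$$
Its coverage is $x=x_0+v/N$, and $u\in\{u_z,u_z+1\}$. Since $(u_z+1)^2-u_z^2=4\zeta-1$ and $\Phi_t<0$, our choice of the sign of $\zeta$ ensures
$$\tau\Phi_t\,(u^2-u_z^2)\ge0 . \tag{4}$$

Let $D$ be $N$ times the $\mathtt{smd}$ of the interval. For $|v|\le\varepsilon_1N$ put $E=N^2\Phi(x,t_z)$. By Eq. (2), the score then exceeds $t_z$ exactly when $D<E$. We compare both quantities with
$$M(v,u)=N^2\Phi+N\Phi_xv+\tfrac12\kappa v^2+\tau\Phi_tu^2 .$$

**Lemma 8.** *Let $X=(i'^2-e(i)^2)+(j'^2-e(j)^2)$, in which both summands are non-negative. Then*
$$U(i)+U(j)-V\bigl(\lfloor\tfrac{i+j}2\rfloor\bigr)-V\bigl(\lceil\tfrac{i+j}2\rceil\bigr)=\tfrac12\kappa v^2+\tau\Phi_tu^2-\tfrac12\kappa'\,[u\text{ odd}]+(K-\kappa)X. \tag{5}$$
*Moreover, for $|v|\le\varepsilon_1N$,*
$$E=M(v,u_z)-\frac{\kappa'+3\xi}2+\frac{\Phi_{xxx}v^3/6+\tau\Phi_{xt}u_z^2v}{N}+O\Bigl(\frac{|v|}N+\frac{v^4+\tau^2L^4+1}{N^2}\Bigr). \tag{6}$$
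*If $\omega=1$, the terms in $v^3$ and $v^4$ are absent.*

*Proof.* Both arguments of $V$ lie in block $p$, where $V$ is a quadratic with leading coefficient $\kappa'$. The two values of $V$ therefore sum to
$$\tfrac12K(i+j)^2-\tfrac12(K-\kappa')u^2+\tfrac12\kappa'\,[u\text{ odd}].$$
Also,
$$U(i)+U(j)=K(i^2+j^2)-(K-\kappa)\bigl(\tfrac12(u^2+v^2)-X\bigr).$$
Subtracting, and using $\kappa-\kappa'=2\tau\Phi_t$, gives (5).

For (6), Taylor expansion in $t$ gives
$$E=N^2\Phi(x,t_0)+(\tau u_z^2+\nu)\,\Phi_t(x,t_0)+O\bigl((\tau^2L^4+1)/N^2\bigr).$$
Now expand $\Phi(x,t_0)$ to third order and $\Phi_t(x,t_0)$ to first order in $v/N$, and use $|\tau|L^2v^2\le\tau^2L^4+v^4$. If $\omega=1$, then $\tau=0$ and the second-order expansion of $\Phi(x,t_0)$ is exact. ∎

*Proof of Theorem 2.* We distinguish three cases.

**Case 1: $\ell<L/2$.** The interval is $I(p,i',j')$, and $X=0$. By (1) and (5),
$$D=M(v,u)+\lambda(j'^3-i'^3)/N-\tfrac12\kappa'\,[u\text{ odd}]-\xi(\alpha_i+\beta_j).$$
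Since $|v|\le L$, the error term in (6) is $O(c)$. We claim that the cubic term in (6) equals $\lambda(j'^3-i'^3)/N+O(c)$.

- If $\omega=1$, both expressions vanish.
- If $\omega=1/3$, then $\tau=\lambda=0$ and $|v|^3/N\le c^3$.
- If $\omega=1/2$, the cubic term is $\Phi_{xxx}(v^3+3u_z^2v)/(6N)$. Replacing $u_z$ by $u$ changes it by $O(L^2/N)=O(c^2)$, and $v^3+3u^2v=4(j'^3-i'^3)$.

Consequently,
$$D-E=\tau\Phi_t(u^2-u_z^2)+\tfrac12\kappa'\,[u\text{ even}]+\xi\bigl(\tfrac32-\alpha_i-\beta_j\bigr)+O(c).$$
Choose $c$ so that the last term is at most $\xi/4$ in absolute value. If $u=u_z$ and $\alpha_i=\beta_j=1$, then $D-E\le-\xi/4$. Otherwise (4) and $\kappa'\ge4\xi$ give $D-E\ge\xi/4$. This is the behaviour required by property 2.

**Case 2: $\ell>L/2$ and $v\ge-\varepsilon_1N$.** The interval lies in $Q$, so $i\ge-w$ and $j\le w$. Also $|i+j|\le w$. It follows that $j\ge-\varepsilon_1N$, $i\le\varepsilon_1N$, $|v|\le\varepsilon_1N$ and $\ell\le2\varepsilon_1N$. We claim that
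$$\sigma(r+j)\ge\tfrac12N^2\Phi+N\Phi_xj+U(j)-O(1+|\lambda|L^3/N).$$

For $j\ge-w$ this follows from the definition. For $j<-w$, consider the parabola $\frac12N^2\Phi+N\Phi_xj+Kj^2$, which agrees with $\sigma(r+j)$ at $j=-w$. On $[-\varepsilon_1N,-w]$ its slope is at least $N(\Phi_x-2K\varepsilon_1)$. This exceeds the slope $N(d_0+O(\varepsilon_2))$ of $\sigma$, so $\sigma$ lies above the parabola there. The claim follows because $Kj^2\ge U(j)$.

The symmetric bound holds for $\sigma(-r+i)$. Together with (4), (5), (6) and $K-\kappa\ge1$, these bounds give
$$D-E\ge X-O(1+\ell^3/N),$$
where the term $\ell^3/N$ is absent if $\omega=1$.

We have $X\ge\ell^2-(L-1)^2/4\ge\ell$. Suppose $\omega\le1/2$. If $\ell\le L$, then $\ell^3/N\le c^2\ell\le c^2X$. If $\ell>L$, then $X\ge3\ell^2/4$, so $\ell^3/N\le3\varepsilon_1X$. Thus for every $\omega$ we obtain $D-E\ge X/2-O(1)\ge1$ for large $N$. The score does not exceed $t_z$.

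**Case 3: $v<-\varepsilon_1N$.** If $x\le\theta$, the score is at most $\eta(\theta,0)<t_0$.

Suppose $x>\theta$. Throughout its range, $\sigma(l)=Nd_0|l|+O(\varepsilon_2N^2)$, and the median index has absolute value at most $w$. So (1) gives $D\ge N^2xd_0-O(\varepsilon_2N^2)$, and the interval has $\mathtt{amd}\ge d_0-O(\varepsilon_2)$. Its score is at most
$$\eta\bigl(x_0-\varepsilon_1,\ d_0-O(\varepsilon_2)\bigr).$$
Since $\eta(x_0-\varepsilon_1,d_0)<t_0$ and $\eta$ is continuous there, this is a constant below $t_0$ once $\varepsilon_2$ is small. As $t_z\to t_0$, in both subcases the score is below $t_z$ for large $N$.

**Precision.** Round the values of $\sigma$ in the windows to multiples of a sufficiently small fixed rational, and interpolate afterwards. Lemma 7 and all three cases have at least constant slack, so they remain valid. The prefix sums are now rationals with $O(\log m)$ bits, and each still depends on at most one bit. ∎

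## B Additional Proofs

In both proofs, all bits $\alpha_{p,i},\beta_{p,j}$ are $1$ independently with probability $\pi=L^{-1/2}$. We write $n=\Theta(m)$ for the number of test indices.

We use Janson's inequality (Alon and Spencer, 2016, Thm. 8.1.1). Let $B_1,B_2,\dots$ be finitely many events, each stating that a given set of independent bits is all ones. Let $\mu=\sum_a\Pr[B_a]$, and let $\Delta$ be the sum of $\Pr[B_a\wedge B_b]$ over ordered pairs $a\ne b$ whose sets intersect. Then the probability that no $B_a$ occurs is at most $e^{-\mu+\Delta/2}$.

*Proof of Theorem 3(b).* A test index is empty with probability at least $(1-1/L)^L\ge1/4$. So with probability at least $1/8$, at least $n/8$ test indices are empty. Fix a deterministic program for which, with probability at least $1/12$, this happens and the output is correct.

Put $q=\lfloor L/4\rfloor$ and $J=\lceil 8(S+3)\rceil$. For small $\gamma$ we have $J\le\sqrt L/2$ and $J\le n/16$.

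Run the program from a fixed node for $q$ probes and condition on the answers. Suppose the run declares $J$ test indices empty. Each of them still has at least $L/4$ pairs with both bits unread. Apply Janson's inequality to all these pairs. We have $\mu\ge J(L/4)\pi^2=J/4$. A bit belongs to at most one pair of each test index, so $\Delta\le2J\pi\mu\le\mu$. The declarations are therefore all true with probability at most $e^{-J/8}\le e^{-S-3}$.

A union bound over all nodes gives at most $e^{-3}<1/12$. Hence there is a correct computation that declares at least $n/8$ indices empty, but fewer than $J$ in each piece of $q$ probes. Thus $(T/q+1)J\ge n/8$, and $T=\Omega(mL/S)$. ∎

*Proof of Theorem 3(c).* For a test index $z$, let $g_z(s,y)=1$ if $y=y_z$ and $s>t_z$, and let $g_z(s,y)=0$ otherwise. Say that an evaluation of $f(R)$ **hits** $z$ if $\mathtt{med}(R)=y_z$ and $h(R)>t_z$.

If $z$ is not empty, then $\hat f(Q)=1$ for $g=g_z$, whereas $\hat f(Q)=0$ for $g\equiv0$. The two computations coincide until $z$ is hit. So for $g\equiv0$, the program hits each non-empty index with probability at least $1/3$.

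A test index is non-empty with probability at least $1-(1-1/L)^{L/2}>1/3$. We can therefore fix a deterministic program that, for $g\equiv0$, hits at least $n/9$ test indices in expectation.

Say that a probe *touches* the bit on which it depends, if any. An evaluation of a set $R$ touches $\alpha_{p,i}$ and $\beta_{p,j}$ if the interval with the same size and median index as $R$ is $I(p,i,j)$. If $R$ hits $z$, then its median index is $z$ by property 1, and $h(Q_z^{|R|})\ge h(R)>t_z$. By property 2, the evaluation then touches a pair of $z$ that equals $(1,1)$. So a part of the computation that touches fewer than $J$ ones hits fewer than $J^2$ test indices.

Let $J=\lceil S\rceil+5$ and $q=\lfloor J\sqrt L/(4e)\rfloor$. A run of $q$ steps from a fixed node touches at most $2q$ bits. Each newly touched bit is $1$ with probability $\pi$, given all earlier ones. The probability of touching at least $J$ ones is thus at most
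$$\binom{2q}{J}\pi^J\le(2eq\pi/J)^J\le2^{-J}.$$
The probability that this happens for some starting node is at most $1/32$. Hence
$$n/9\le n/32+(T/q+1)J^2 .$$
For small $\gamma$ we have $J^2\le n/26$, and so $T\ge qn/(26J^2)=\Omega(m\sqrt L/S)$. ∎

## C Summary of Notation

| Symbol | Meaning | Section |
|---|---|---|
| $N$, $m$ | sizes of $P$ and $Q$ | 2.1 |
| $\mathtt{amd}$, $\mathtt{smd}$ | mean and sum of absolute deviations from the median | 1, 2.1 |
| $\eta$, $h$, $\Phi$ | trade-off, its score, and its level curves | 2.1 |
| $Q_z^k$, $Q_z$ | interval of size $k$ with median index $z$; best such interval over all $k$ | 2.1 |
| $S$, $T$ | bits of working memory; number of probes | 2.2 |
| $\omega$, $L$ | exponent of a convex point; block length $\Theta(m^\omega)$ | 3.2 |
| $\alpha$, $\beta$, $t_z$ | hidden bits; threshold of test index $z$ | 3.2 |
| $\sigma$ | scaled prefix sums of the hard instance | A |
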